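\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\calS}{\mathcal S}
\newcommand{\calU}{\mathcal U}
\newcommand{\calM}{\mathcal M}
\newcommand{\calT}{\mathcal T}
\newcommand{\calC}{\mathcal C}
\newcommand{\calK}{\mathcal K}
\newcommand{\calA}{\mathcal A}
\newcommand{\R}{\mathcal R}
\newcommand{\dswap}{d_{\mathrm{swap}}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\one}{\mathbf 1}
\newcommand{\reals}{\mathbb R}
\newcommand{\ints}{\mathbb Z}

\title{The Limits of Votewise Rationalizations\\ of Condorcet-Consistent Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A voting rule is distance rationalizable if it elects the winners of the nearest consensus elections. The rationalization is \emph{votewise} if the distance between elections is a norm of the distances between individual votes. Elkind, Faliszewski and Slinko asked whether Young's rule and Maximin have votewise rationalizations. We consider six or more candidates, the five standard consensus classes, any finite neutral distance on votes, and any symmetric monotone norms. In this setting we show that the answer is negative for both rules. More generally, exactly two homogeneous, margin-based, Condorcet-consistent rules are votewise rationalizable: Kemeny's rule, and the rule that declares a complete tie whenever there is no Condorcet winner. We also show that, whatever the norms, a rule obtained from the strong unanimity consensus can be Condorcet-consistent only if the distance on votes is a strictly increasing function of the swap distance.
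\end{abstract}

\section{Introduction}\label{sec:intro}

Condorcet's principle says who should win when one candidate beats all others in pairwise contests, and is silent otherwise. An old way of completing it is to elect the candidate who comes closest to being an undisputed winner. The rules of Dodgson, of Kemeny (1959) and of Young (1977) all arise in this way. They differ in what they regard as undisputed and in how they measure closeness.

Distance rationalizability turns these two choices, a consensus class and a distance, into a scheme for classifying voting rules (Nitzan, 1981; Meskanen \& Nurmi, 2008; Elkind \& Slinko, 2016). If every distance is allowed, then essentially every rule fits the scheme (Lerer \& Nitzan, 1985; Campbell \& Nitzan, 1986). Elkind, Faliszewski and Slinko (2015) therefore singled out the \emph{votewise} distances, which measure how far each voter has to move and combine these numbers by a norm. Such distances account for the scoring rules and for the rules of Kemeny and Dodgson, while for STV the same authors obtained a negative result. Hadjibeyli and Wilson (2016a, 2016b) developed the theory further and related it to optimal transportation.

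This left open the place of most Condorcet-consistent rules in the classification. Elkind, Faliszewski and Slinko (2012) rationalized Young's rule and Maximin by distances that delete and insert voters. They showed that the obvious votewise candidate, the Hamming distance, does not give Young's rule, and asked whether some votewise distance can rationalize these two rules. The question is difficult because the norm is arbitrary. It need not be additive or smooth, and the norms used for different numbers of voters may be unrelated.

Our first goal is to answer this question. We assume that there are at least six candidates, that the distance on votes is finite and neutral, and that the norms are symmetric and monotone. The consensus class may be strong unanimity, unanimity, majority, transitivity or Condorcet. Under these assumptions neither rule has a votewise rationalization.

Our second goal is to complete the classification, under the same assumptions, for all homogeneous Condorcet-consistent rules that depend only on the majority margins. This family includes Maximin, Copeland, Ranked Pairs, Schulze and many other rules. We prove that \emph{its only votewise rationalizable members are Kemeny's rule and the rule that elects everybody when there is no Condorcet winner}. The main step needs no assumption on the rule except Condorcet consistency: with the strong unanimity consensus, the distance on votes must be a strictly increasing function of the swap distance.

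The closest earlier result is the theorem of Young and Levenglick (1978). It characterizes Kemeny's rule by neutrality, reinforcement and a Condorcet condition on the whole output ranking. Reinforcement also underlies the proof by Conitzer and Sandholm (2005) that several of the rules above are not maximum likelihood estimators. Neither argument is available here, since only the winner is prescribed and a general norm does not give reinforcement. The swap distance itself has been characterized through betweenness (Kemeny, 1959; Can \& Storcken, 2018), and the Condorcet principle has been studied for sums of distances from a parametric family (Aveni, Crippa \& Principi, 2024). In place of additivity we use a result of Ramsey theory, Gallai's theorem, to extract linear identities from an arbitrary norm.

Section~\ref{sec:prelim} contains the definitions, Section~\ref{sec:main} the results and their proofs, and Section~\ref{sec:concl} some open questions. The appendix states the classical theorems that we use.

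\section{Preliminaries}\label{sec:prelim}

Throughout the paper $C$ is a fixed set of $m\ge 6$ candidates, and $L$ is the set of \emph{rankings}, i.e., strict total orders over $C$. We write $x\succ_v y$ if $v$ ranks $x$ above $y$, and $[x\succ_v y]\in\{0,1\}$ for the truth value of this statement. A permutation $\pi$ of $C$ acts on rankings by renaming: $\pi x\succ_{\pi v}\pi y$ if and only if $x\succ_v y$. The \emph{swap distance} $\dswap(u,v)$ is the number of pairs on which $u$ and $v$ disagree.

An election is given by a \emph{profile} $P=(v_1,\dots,v_n)\in L^n$, $n\ge1$. The \emph{margin} $M_P(x,y)$ is the number of voters who prefer $x$ to $y$ minus the number who prefer $y$ to $x$. A \emph{Condorcet winner} has a positive margin over every other candidate. A \emph{voting rule} $\R$ assigns a nonempty set of winners to each profile. It is \emph{Condorcet-consistent} if a Condorcet winner is always its only winner. It is \emph{margin-based} if $\R(P)$ depends only on $M_P$, and \emph{homogeneous} if replacing each voter by $k$ copies never changes the outcome.

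\emph{Maximin} elects the candidates $c$ that minimize $\max_{x\ne c}M_P(x,c)$. \emph{Young's rule} elects the candidates with the least \emph{deletion score}, the number of voters that must be deleted to make them the Condorcet winner. A \emph{Kemeny ranking} is a ranking $r$ that minimizes $\sum_i\dswap(v_i,r)$, and \emph{Kemeny's rule} elects the top candidates of the Kemeny rankings. The \emph{bare Condorcet rule} elects the Condorcet winner if there is one, and all candidates otherwise.

The five standard consensus classes are the following.
\begin{itemize}
\item \emph{Strong unanimity} $\calS$: all voters have the same ranking.
\item \emph{Unanimity} $\calU$: all voters have the same top candidate.
\item \emph{Majority} $\calM$: more than half of the voters have the same top candidate.
\item \emph{Transitivity} $\calT$: the relation $M_P(x,y)>0$ is a ranking.
\item \emph{Condorcet} $\calC$: there is a Condorcet winner.
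\end{itemize}
A profile in any of these classes has a Condorcet winner, who is its \emph{consensus winner}.

\begin{definition}\label{def:votewise}
Let $d\colon L\times L\to[0,\infty)$ be a pseudometric that is \emph{neutral}: $d(\pi u,\pi v)=d(u,v)$ for all $\pi,u,v$. For each $n$, let $N_n$ be a norm on $\reals^n$ that is \emph{symmetric} (invariant under permutations of coordinates) and \emph{monotone} (nondecreasing in each coordinate on $\reals_{\ge0}^n$). The \emph{votewise distance} between $(u_1,\dots,u_n)$ and $(v_1,\dots,v_n)$ is
\[
N_n\bigl(d(u_1,v_1),\dots,d(u_n,v_n)\bigr).
\]
\end{definition}

\begin{definition}\label{def:dr}
Given a consensus class $\calK$ and a votewise distance, the \emph{score} of $c$ in $P$ is the least distance from $P$ to a profile in $\calK$ with the same number of voters and with consensus winner $c$. A rule is \emph{$\calK$-votewise} if, for some votewise distance, it always elects exactly the candidates with the least score.
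\end{definition}

For example, Kemeny's rule is $\calS$-votewise, via $\dswap$ and the $\ell_1$-norm. The bare Condorcet rule is $\calC$-votewise, via the discrete metric and the $\ell_\infty$-norm.

\section{Main Results}\label{sec:main}

We go through the consensus classes in order of difficulty, and collect the conclusions in Theorems~\ref{thm:main} and~\ref{thm:named}. Unanimity and majority are excluded by a known five-voter profile, which Brandt, Dong and Peters (2024) use against scoring rules, crediting Grundbacher.

\begin{proposition}\label{prop:UM}
No $\calU$-votewise or $\calM$-votewise rule is Condorcet-consistent.
\end{proposition}
\begin{proof}
By neutrality, the distance from $v$ to the nearest ranking with top $c$ depends only on the position of $c$ in $v$. Since the norm is symmetric and monotone, the score of a candidate depends only on the multiset of her positions. Take the votes $abc,abc,bac,bca,cab$, with the other candidates appended at the bottom. Then $a$ is the Condorcet winner, but $a$ and $b$ have the same score.
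\end{proof}

\paragraph{The Condorcet and transitivity consensus.}
Here we compare profiles that have the same margins but offer a candidate different opportunities to improve. They come from a variant of the construction of McGarvey (1953). Call a nonempty set $D\subseteq L$ \emph{flexible} if it is closed under reversal and, for every pair of candidates with at most one exception, contains two rankings that disagree on this pair only.

\begin{proposition}\label{prop:mcgarvey}
Let $D$ be flexible, and let $M$ be a skew-symmetric integer matrix whose off-diagonal entries have the same parity. For all sufficiently large $n$ of that parity, a given list of votes can be extended by votes from $D$ to an $n$-voter profile with margins $M$.
\end{proposition}
\begin{proof}
First add votes from $D$ until the margin of the exceptional pair (or of any one pair, if there is no exception) is correct. Now all margins, and the number of voters, have the right parity. If $u,v\in D$ disagree on one pair only, then adding $u$ and the reverse of $v$ changes that margin by $2$ and no other margin. We correct the remaining margins in this way, and then add pairs of opposite votes.
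\end{proof}

Besides $L$, we use two flexible sets. The set $D_{a,x}$ consists of the rankings with at least three candidates between $a$ and $x$. It is flexible because $m\ge6$, with exceptional pair $\{a,x\}$. For a set $O$ of three candidates other than $a$, the set $D_{a,O}$ consists of the rankings in which $a$ is above some member of $O$ and below another.

Let $\R$ be Condorcet-consistent and $\calK$-votewise, where $\calK\in\{\calT,\calC\}$. If $u$ and $v$ disagree on $\{a,b\}$, add to each of them the votes $abR$ and $baR$, where $R$ is a fixed order of the other candidates. This gives two profiles in $\calT$ with different winners, so $d(u,v)>0$. Let $\alpha>0$ be the least distance between distinct rankings, and put
\[
w_k=N_n(\underbrace{\alpha,\dots,\alpha}_{k},0,\dots,0).
\]
This number also depends on $n$, and it is nondecreasing in $k$. A \emph{cheap move} is a change $u\to v$ with $d(u,v)=\alpha$, and $u$ is its \emph{source}. In this move $x$ \emph{passes} $y$ if $y\succ_u x$ and $x\succ_v y$. Undoing a cheap move, or renaming the candidates in it, gives a cheap move.

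Take distinct $a,b$, a nonempty set $X\subseteq C\setminus\{a,b\}$ and an integer $\mu\ge0$, and put $k=\lfloor\mu/2\rfloor+1$. Define the \emph{test matrix} $M_{X,\mu}$ as follows. The margin of $a$ over $b$ is $\mu$, and so is the margin of each $x\in X$ over $a$. All other pairs follow a fixed ranking of the form $b\succ X\succ a\succ\cdots$, with margin $\mu+4>2k$. In a profile with these margins no candidate can become the Condorcet winner unless $k$ votes change, so all scores are at least $w_k$.

A cheap move is an \emph{$a$-move} if $a$ passes all of $X$ and nobody passes $a$. It is a \emph{$b$-move} if $b$ passes $a$ and $a$ passes nobody. When $\mu=0$ we also require that $a$ passes $b$ in an $a$-move, and that all of $X$ pass $a$ in a $b$-move. Making either move $k$ times leads to a profile in $\calT$ with winner $a$ or $b$, respectively. So if the profile contains $k$ copies of the source, the corresponding candidate has score $w_k$ and wins.

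\begin{proposition}\label{prop:long}
If $\R$ is margin-based or is Young's rule, then there is a cheap move in which some candidate passes at least three others and is passed by nobody.
\end{proposition}
\begin{proof}
Take any cheap move $u\to v$. At the first position where the rankings differ, let $u$ have $p$ and $v$ have $q$. Then $q$ passes $p$, nobody passes $q$, and $p$ passes nobody. By renaming we get both an $a$-move and a $b$-move for $M_{\{x\},1}$. In the source of the $b$-move we may put $x$ in any position not occupied by $a$ or $b$. We put it below $a$ if possible. Otherwise $a$ is in position $m-1\ge5$, and we put $x$ first.

Take this source and two votes with $x$ first and $a$ last, and extend them by votes from $D_{a,x}$ to a profile $P$ with margins $M_{\{x\},1}$. We claim that $a\in\R(P)$. If $\R$ is margin-based, this holds because $a$ wins in a profile with the same margins that contains the source of an $a$-move. Under Young's rule, $a$ has deletion score $2$, and nobody has less.

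Since $b$ has score $w_1$ in $P$, so does $a$. Any change that makes $a$ the Condorcet winner includes a vote in which $a$ passes $x$. If the whole change costs $w_1$, then by monotonicity of the norm this vote makes a cheap move. By the choice of $P$, its source has three candidates between $x$ and $a$. Each of them is passed by $a$ or passes $x$. Hence either $a$ passes three candidates, or $x$ does so when the move is undone.

Finally, in such a move take the candidate lowest in the source among those who pass at least three others. Anybody who passed her would pass those three as well, so nobody does.
\end{proof}

\begin{theorem}\label{thm:C}
Let $\calK\in\{\calT,\calC\}$. Young's rule is not $\calK$-votewise. If a margin-based Condorcet-consistent rule is $\calK$-votewise, then it is the bare Condorcet rule.
\end{theorem}
\begin{proof}
Let $\R$ be $\calK$-votewise and of either kind. By Proposition~\ref{prop:long}, there is a cheap move $u\to v$ in which $a$ passes a set $O$ of three candidates and is passed by nobody.

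Suppose that $\R$ is Young's rule, and pick $b\notin O\cup\{a\}$. Take two copies of $u$ and four votes with $a$ first and $b$ last. Extend them by votes from $D_{a,O}$ to a profile with margins $M_{O,3}$. Here $k=2$, so $a$ wins. But $b$ has deletion score $4$. To achieve the same for $a$, we would have to delete four voters who rank $a$ below all of $O$, and there are only two such voters. This is a contradiction.

Now let $\R$ be margin-based. We first show that for every $k$,
\begin{equation}\label{eq:flat}
w_k=w_1\quad\text{for all sufficiently large }n.
\end{equation}
For $\mu=0$, take $b\in O$ and $X=O\setminus\{b\}$. Then $u\to v$ is an $a$-move and $v\to u$ is a $b$-move. For $\mu>0$, take $X=O$ and $b\notin O\cup\{a\}$. Then $u\to v$ is an $a$-move, and we get a $b$-move from $v\to u$ by exchanging the names of $b$ and a member of $O$. In both cases the source of the $b$-move ranks $a$ above some member of $O$.

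The $a$-move shows that $a$ wins in some profile with margins $M_{X,\mu}$, and hence in all of them. Consider one that consists of $k$ sources of the $b$-move and of votes from $D_{a,O}$. In it $b$ has score $w_k$, and therefore so does $a$. But $a$ has to pass each member of $O$ in at least $k$ votes, and she can pass at most two of them in any one vote. So at least $\lceil3k/2\rceil\ge k+1$ votes must change, and $w_{k+1}=w_k$. The choices $\mu=2k-2$ and $\mu=2k-1$ give this for all large $n$ of both parities, which proves~\eqref{eq:flat}.

Let $M$ be a margin matrix with no Condorcet winner, and let $c_1,\dots,c_m$ be any ordering of $C$. Consider the $(m-1)!$ renamings of $u\to v$ that send $a$ to $c_i$. By symmetry, together they raise all margins of $c_i$ by the same amount $\gamma>0$ and leave the other margins unchanged. Take $t(m-i)$ copies of these moves for each $i$. Their total effect on the margin of $c_i$ over $c_j$ is $\gamma t(j-i)$. For large $t$ they therefore turn $M$ into the margins of a profile in $\calT$ with winner $c_1$.

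Extend the sources of all these moves to a large profile with margins $M$. By~\eqref{eq:flat}, the score of $c_1$ is at most $w_1$. No score is smaller, since there is no Condorcet winner. Thus $c_1$ wins, and $c_1$ was arbitrary.
\end{proof}

\paragraph{Strong unanimity: the distance on votes.}
From here through Theorem~\ref{thm:S}, $\R$ is a Condorcet-consistent rule that is $\calS$-votewise via $d$ and $(N_n)$. Put
\[
\Phi_r(P)=N_n\bigl(d(v_1,r),\dots,d(v_n,r)\bigr),
\]
and call $r$ \emph{optimal} in $P$ if it minimizes this quantity. The winners are the top candidates of the optimal rankings.

We identify a profile with its vector of multiplicities in $\ints^L$, and extend margins linearly to $\reals^L$. The profile containing every ranking once is denoted by $\one$. A vector is \emph{balanced} if its entries sum to zero, and $Z$ is the lattice of balanced integer vectors with zero margins. A function on $L$ is \emph{pairwise} if it is a linear combination of a constant and the functions $v\mapsto[x\succ_v y]$, or equivalently if it is orthogonal to $Z$.

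Let $0=\theta_0<\theta_1<\cdots$ be the values of $d$. There are at least two, as otherwise everybody would always win. Fix an integer $J\ge1$ that bounds all ratios $(\theta_i-\theta_{i-1})/(\theta_{i+1}-\theta_i)$. Call a real function $f$ on these values \emph{admissible} if it is nondecreasing and
\[
f(\theta_i)-f(\theta_{i-1})\le J\bigl(f(\theta_{i+1})-f(\theta_i)\bigr)
\]
whenever these terms are defined. An admissible function is constant up to some value and strictly increasing from there on. The admissible functions form a cone, generated by the constants and finitely many nonconstant integer-valued functions.

Write $f^r(v)=f(d(v,r))$. Every convex nondecreasing function is admissible. By weak majorization (see the appendix), if $P$ and $P+\delta$ are profiles and $\delta$ is balanced, then
\begin{equation}\label{eq:dom}
\langle f^r,\delta\rangle\le0\text{ for all admissible }f
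\quad\Longrightarrow\quad \Phi_r(P+\delta)\le\Phi_r(P).
\end{equation}

Let $r$ and $r'$ have top candidates $a\ne b$. We call $(r,r')$ a \emph{linked pair for $(a,b)$} if there are admissible $f$ and $g$ such that
\begin{equation}\label{eq:link}
f^r(v)-g^{r'}(v)=[b\succ_v a]\qquad\text{for all }v\in L.
\end{equation}
We call $\calA\subseteq L$ \emph{coherent} if there are admissible functions $f_r$, $r\in\calA$, not all constant, such that any two of the functions $F_r=(f_r)^r$ differ by a pairwise function. Such identities are what one would hope to get by differentiating $\Phi$ at tied profiles. The next proposition obtains them without any smoothness.

\begin{proposition}\label{prop:ramsey}
Some coherent set contains a linked pair for every $(a,b)$ with $a\ne b$.
\end{proposition}
\begin{proof}
We apply Gallai's theorem twice. First fix $a\ne b$, put $\omega(v)=[b\succ_v a]$, and consider all pairs $(r,r')$ with tops $a$ and $b$. If such a pair is not linked, Farkas' lemma gives a balanced integer vector $\delta_{r,r'}$ such that
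\begin{equation}\label{eq:farkas}
\langle\omega,\delta_{r,r'}\rangle>0,\qquad
\langle f^r,\delta_{r,r'}\rangle\le0\le\langle f^{r'},\delta_{r,r'}\rangle
\quad\text{for all admissible }f.
\end{equation}
After scaling, $\langle\omega,\delta_{r,r'}\rangle$ is the same integer $p\ge2$ for all these pairs. Let $\delta_0$ be any balanced integer vector with $\langle\omega,\delta_0\rangle=p$, and put $\delta_{r,r'}=\delta_0$ for the linked pairs.

Apply Gallai's theorem, with $m!$ colors, to the pattern $\{\delta_0-\delta_{r,r'}\}$ in the lattice of balanced integer vectors orthogonal to $\omega$. It gives a finite list of pairs $(\xi,k)$. Choose a balanced integer vector $\eta$ with $M_\eta(a,b)=2$ in which $a$ and $b$ have very large margins over all other candidates. This is possible because swapping adjacent candidates in a vote changes a single margin by $2$. Let $\Xi_{ab}$ consist of the vectors
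\[
\eta+\xi+k(\delta_0-\delta_{r,r'})\qquad\text{and}\qquad\eta+\xi+k\delta_0,
\]
with $(\xi,k)$ in the list. Then $a$ is the Condorcet winner for the margins of each vector of the first kind, and $b$ for each vector of the second kind.

Let $z$ be a profile with zero margins such that $z+\Xi_{ab}$ consists of profiles. Color each profile of the first kind by one of its optimal rankings. We obtain $Q=z+\eta+\xi+k\delta_0$ and a ranking $r$ that is optimal in $Q-k\delta_{u,u'}$ for every pair $(u,u')$. Let $r'$ be optimal in $Q$. The tops of $r$ and $r'$ are $a$ and $b$. If $(r,r')$ were not linked, then for $P=Q-k\delta_{r,r'}$ we would get from~\eqref{eq:dom} and~\eqref{eq:farkas} that
\[
\Phi_r(Q)\le\Phi_r(P)\le\Phi_{r'}(P)\le\Phi_{r'}(Q).
\]
Then $a$ would win in $Q$, whose Condorcet winner is $b$. Hence $(r,r')$ is linked.

Let $\Xi$ be the union of the sets $\Xi_{ab}$, and let $\calA(z)$ be the set of rankings that are optimal somewhere in $z+\Xi$. We have shown that $\calA(z)$ contains a linked pair for every $(a,b)$. It remains to find $z$ such that $\calA(z)$ is coherent.

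Suppose that $\calA=\{r_1,\dots,r_q\}$ is not coherent. Apply Gordan's theorem on the space of tuples $(\delta_1,\dots,\delta_q)$ of vectors in the span of $Z$ that add up to zero. Use the functionals $\langle f^{r_i},\delta_i\rangle$, where $f$ runs over the nonconstant generators. A nontrivial nonnegative combination of them that vanished on this space would make $\calA$ coherent. So there are $\delta_i\in Z$ with $\sum_i\delta_i=0$ on which all these functionals are negative. After scaling,
\begin{equation}\label{eq:slack}
\langle f^{r_i},k\delta_i+\xi'-\xi\rangle\le0
\qquad\text{for all admissible $f$, all $k\ge1$ and all }\xi,\xi'\in\Xi.
\end{equation}
Form a pattern in $Z$ from $0$ and the partial sums $\delta_1+\dots+\delta_i$ of all nonempty incoherent sets. Color $\xi\in Z$ by $\calA(T\one+\xi)$, where $T$ is large enough for the finitely many vectors required by Gallai's theorem. Let $\calA$ be the color of a monochromatic copy of the pattern.

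If $\calA$ is incoherent, we obtain profiles $z_1,\dots,z_q,z_{q+1}=z_1$ with $z_{i+1}=z_i+k\delta_i$ and $\calA(z_i)=\calA$. Choose $P_i\in z_i+\Xi$ in which $r_i$ is optimal. By~\eqref{eq:dom} and~\eqref{eq:slack}, with indices modulo $q$,
\[
\Phi_{r_{i+1}}(P_{i+1})\le\Phi_{r_i}(P_{i+1})\le\Phi_{r_i}(P_i).
\]
Going around the cycle shows that all these inequalities are equalities, so $r_i$ is optimal in $P_{i+1}$. Each $P_i$ has a Condorcet winner, so all rankings in $\calA$ have the same top. This is impossible, since $\calA$ contains linked pairs.
\end{proof}

We now determine the linked pairs. Here the symmetry of $d$ is essential.

\begin{proposition}\label{prop:linked}
If $(r,r')$ is a linked pair for $(a,b)$, then $b$ is second or last in $r$, and $r'$ is obtained from $r$ by exchanging $a$ and $b$.
\end{proposition}
\begin{proof}
Equation~\eqref{eq:link} can be rewritten as $(g+1)^{r'}(v)-f^r(v)=[a\succ_v b]$, and the conclusion is symmetric in $r$ and $r'$. So we may assume that the constant initial segment of $f$ is no longer than that of $g$. Then $g(\theta)>g(\theta')$ implies $f(\theta)>f(\theta')$. Let $\omega(v)=[b\succ_v a]$, and for a permutation $\pi$ put
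\[
\Delta_u(\pi)=\omega(\pi u)-\omega(\pi^{-1}u)
=[\pi^{-1}b\succ_u\pi^{-1}a]-[\pi b\succ_u\pi a].
\]
Neutrality and symmetry give $d(\pi u,u')=d(\pi^{-1}u',u)$ for all $u,u'$. With $\theta=d(\pi^{-1}r,r')$ and $\theta'=d(\pi r,r')$, equation~\eqref{eq:link} therefore yields
\begin{equation}\label{eq:Delta}
\Delta_r(\pi)=g(\theta)-g(\theta'),\qquad\Delta_{r'}(\pi)=f(\theta)-f(\theta').
\end{equation}
Both numbers lie in $\{-1,0,1\}$, so $\Delta_{r'}(\pi)=\Delta_r(\pi)$ whenever $\Delta_r(\pi)\ne0$. For distinct $p,p'\notin\{a,b\}$ we apply this to three cycles.
\begin{itemize}
\item For $\pi=(a\;p\;b\;p')$ we have $\Delta_u=[p\succ_u p']-[p'\succ_u p]$. Thus $r$ and $r'$ agree outside $\{a,b\}$.
\item For $\pi=(a\;p\;p')$ we have $\Delta_u=[b\succ_u p']-[b\succ_u p]$. This vanishes for $r'$, and hence for $r$. Thus $b$ is second or last in $r$.
\item For $\pi=(b\;a\;p)$ we have $\Delta_u=[p\succ_u b]-[a\succ_u p]$. Thus, if $b$ is second in $r$, then $a$ is second in $r'$.
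\end{itemize}
It remains to exclude $r=aXYb$, $r'=bXaY$, where $X$ and $Y$ are lists and $Y$ is nonempty.

Let $q=|Y|+2\ge3$. Name the candidates outside $X$ by residues modulo $q$, so that $r=(0,X,q-1,\dots,2,1)$. Then $a=0$, $b=1$ and $r'=\sigma r$, where $\sigma$ adds $1$ to every residue and fixes $X$. Put $G(\pi)=g(d(\pi r,r'))$. Since $d(\pi^{-1}r,\sigma r)=d(\sigma\pi\sigma r,\sigma r)$, the first equation in~\eqref{eq:Delta} says that $\Delta_r(\pi)=G(\sigma\pi\sigma)-G(\pi)$. Hence $\sum_{i\bmod q}\Delta_r(\sigma^i\pi\sigma^i)=0$. In other words,
\[
S(\pi)=\sum_{i\bmod q}\omega(\sigma^{-i}\pi^{-1}\sigma^{-i}r)
=\sum_{i\bmod q}\bigl[\pi(i+1)\succ_{\sigma^{-i}r}\pi(i)\bigr]
\]
satisfies $S(\pi)=S(\pi^{-1})$ for all $\pi$.

Suppose that $X$ contains two candidates $p,p'$, and take $\pi=(0\;p\;1\;p')$. In each ranking $\sigma^{-i}r$, the candidates $p$ and $p'$ compare with every residue in the same way. So the terms of $S(\pi)$ and $S(\pi^{-1})$ agree for $i\ne0$. They differ for $i=0$, a contradiction.

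Otherwise $q\ge5$. Write $\overline t\in\{0,\dots,q-1\}$ for the remainder of $t$. For distinct residues $x,y$, the ranking $\sigma^{-i}r$ puts $x$ above $y$ exactly when $\overline{-i-x}<\overline{-i-y}$. Therefore
\[
q\,[x\succ_{\sigma^{-i}r}y]=\overline{y-x}+\overline{-i-y}-\overline{-i-x}.
\]
If $\pi$ permutes the residues and fixes $X$, it follows that
\[
qS(\pi)=\sum_i\overline{\pi(i)-\pi(i+1)}+\sum_i\overline{-i-\pi(i)}-\sum_i\overline{1-i-\pi(i)}.
\]
The last two sums do not change when $\pi$ is inverted. The first is $q$ times the number of ascents in the cyclic sequence $\pi(0),\dots,\pi(q-1)$. The sequence $0,2,4,1,3$, continued by $5,\dots,q-1$, has $q-2$ ascents. Its inverse begins with $0,3,1,4,2$ and has $q-3$. This is again a contradiction.
\end{proof}

Number the candidates $1,\dots,m$, and identify a ranking $v$ with the permutation that sends each position to the candidate in it. By Proposition~\ref{prop:linked}, a linked pair has the form $(r,rs)$, where $s=(1\;j)$ and $j\in\{2,m\}$. We call $j$ its \emph{type}. Put
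\[
K(v)=\dswap(v,\id),\qquad B(v)=-\sum_i i\,v(i).
\]
The next proof uses the representations of the symmetric group, a familiar tool in voting theory (Zwicker, 1991; Daugherty et al., 2009).

\begin{proposition}\label{prop:fourier}
For some nonconstant admissible $f$, the function $v\mapsto f(d(v,\id))$ is a linear combination of $1$, $K$, $B$ and $\sgn$.
\end{proposition}
\begin{proof}
Take the set $\calA$ from Proposition~\ref{prop:ramsey}, with its functions $F_r$. Fix an irreducible real orthogonal representation $\rho$ of dimension greater than one. We write $v$ for $\rho(v)$, and use the vector $\kappa=\kappa_\rho$ and the coefficient matrices $\widehat F_r$ described in the appendix.

By coherence, all $\widehat F_r$ have the same restriction $A$ to $\kappa^\perp$. Since $F_r(rv)=F_r(rv^{-1})$, the matrix $r^{-1}\widehat F_r$ is symmetric. We will show that $A=0$. Then $r^{-1}\widehat F_r$ is a multiple of $\kappa\kappa^{\top}$. So $F_r(rv)=f_r(d(v,\id))$ is a combination of $1$, $\sgn$ and the two nonzero functions $\langle\kappa_\rho,v\kappa_\rho\rangle$. The one for $\Lambda_1$ is an affine function of $B$, and their sum is an affine function of $K$. As some $f_r$ is nonconstant, this proves the proposition.

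Let $(r,rs)$ be a linked pair for $(a,b)$ in $\calA$, and put $E=r^{-1}\widehat F_r$. For some vector $u$ we have $r^{-1}\widehat F_{rs}=E+u\kappa^\top$. Since $E$ and $s(E+u\kappa^\top)$ are symmetric,
\[
s(E+u\kappa^\top)=(E+\kappa u^\top)s.
\]
Let $x\perp\kappa$ satisfy $sx=\varepsilon x$, where $\varepsilon=\pm1$. Then $(s-\varepsilon)Ex$ is a multiple of $\kappa$, and it lies in the $(-\varepsilon)$-eigenspace of $s$. A nonzero $\kappa$ is not an eigenvector of $s$, so $sEx=\varepsilon Ex$. As $rsr^{-1}=(a\;b)$, we have shown that
\begin{equation}\label{eq:eigen}
x\perp\kappa,\quad sx=\varepsilon x\qquad\Longrightarrow\qquad(a\;b)Ax=\varepsilon Ax.
\end{equation}

A graph or its complement is connected. So we can fix $j$ such that the pairs $\{a,b\}$ having a linked pair of type $j$ in $\calA$ form a connected graph on $C$. The corresponding transpositions generate the symmetric group. Let $s=(1\;j)$. For $x$ as in~\eqref{eq:eigen}, the span of $Ax$ is invariant, so $Ax=0$ by irreducibility. The space $U=\{\kappa,s\kappa\}^\perp$ is spanned by such vectors $x$, so $A$ vanishes on $U$. If $\kappa=0$, we are done.

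Otherwise $\rho$ is $\Lambda_1$ or $\Lambda_2$. Let $\nu$ span the orthogonal complement of $U$ in $\kappa^\perp$, and put $y=A\nu$. We must show that $y=0$. For $r\in\calA$ and $x\in U$, the symmetry of $r^{-1}\widehat F_r$ gives $\langle y,rx\rangle=\langle Ax,r\nu\rangle=0$. Hence there are numbers $\lambda_r,\mu_r$ with
\begin{equation}\label{eq:y}
y=\lambda_r\,r\kappa+\mu_r\,r(\kappa-s\kappa)\qquad(r\in\calA).
\end{equation}

Let $\rho=\Lambda_2$, and regard its elements as alternating functions of triples. Positions $1$ and $j$ are cyclically adjacent, so $\kappa-s\kappa$ vanishes on triples that do not contain both. Thus $y=\lambda_r\,r\kappa$ on triples that avoid the top of $r$. Take a linked pair $(r,r')$ for $(a,b)$, of either type. A triple avoiding $a$ and $b$ shows that $\lambda_r=\lambda_{r'}$. Since $r'=(a\;b)r$, we get $y(b,p,q)=y(a,p,q)$, and this holds for all distinct $a,b,p,q$. Consequently
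\[
y(a,p,q)=y(b,p,q)=y(b,a,q)=y(p,a,q)=-y(a,p,q),
\]
so $y=0$.

Let $\rho=\Lambda_1$, and regard its elements as vectors with sum zero. Suppose that $(a,b)$ has a linked pair of type $j'\ne j$ in $\calA$. The all-ones vector, $\kappa$, $e_1-e_2$ and $e_1-e_m$ are linearly independent, where $e_i$ are the unit vectors. So some $x\in\kappa^\perp$ has $x_1=x_{j'}\ne x_j$. Then $x\notin U$, so $Ax=cy$ with $c\ne0$, and~\eqref{eq:eigen} for this pair gives $y_a=y_b$. Therefore, whenever $y_a\ne y_b$, the pair $(a,b)$ has a linked pair of type $j$. By~\eqref{eq:y}, the other $m-2$ coordinates of $y$ then form an arithmetic progression, possibly constant, in some order.

Suppose that $y\ne0$. Take $a,b$ with $y_a\ne y_b$, and a linked pair $(r,rs)$ for them. If $\lambda_r=0$, then $y$ is a multiple of $e_a-e_b$. Removing $a$ and a zero coordinate then does not leave a progression. If $\lambda_r\ne0$, then $y$ has three distinct coordinates, and each of them completes the remaining $m-3\ge3$ coordinates to a progression. But a list of at least three numbers has at most two such completions. So $y=0$.
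\end{proof}

\begin{theorem}\label{thm:distance}
If a Condorcet-consistent rule is $\calS$-votewise via $d$ and $(N_n)$, then $d$ is a strictly increasing function of $\dswap$.
\end{theorem}
\begin{proof}
Put $\ell(v)=d(v,\id)$. By renaming, there is a linked pair $(\id,s)$ with $s=(1\;j)$. Subtracting~\eqref{eq:link} at $v$ from~\eqref{eq:link} at $sv$, we see that the admissible function $h=f+g$ satisfies
\[
h(\ell(sv))-h(\ell(v))=1\qquad\text{whenever }1\succ_v j.
\]
In particular, $\ell(sv)>\ell(v)$ for these $v$. Let $u$ be a $3$-cycle that fixes $1$ and moves $j$. Since $\ell(u)=\ell(u^{-1})$, the function $h$ takes the same nonminimal value at $\ell(su)$ and at $\ell(su^{-1})$. Hence $\ell(su)=\ell(su^{-1})$.

Let $F=c+\alpha K+\beta B+\gamma\sgn$ be the function from Proposition~\ref{prop:fourier}. If $v$ ranks $1$ exactly $t\ge1$ positions above $j$, then
\[
0\le F(sv)-F(v)=
\begin{cases}
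\beta t+\alpha-2\gamma\sgn v&\text{if }j=2,\\
\bigl(2\alpha+(m-1)\beta\bigr)t-\alpha-2\gamma\sgn v&\text{if }j=m.
\end{cases}
\]
This difference is the same for $u$ and $u^{-1}$, which have the same sign but different values of $t$. So the coefficient of $t$ is zero.

Suppose that $j=m$. Both signs occur, so $\alpha\le-2|\gamma|$. Also $F$ is smallest at $\id$. At a product of two disjoint adjacent transpositions it exceeds $F(\id)$ by $2\alpha+2\beta=2\alpha(m-3)/(m-1)$, so $\alpha\ge0$. Then $\alpha=\beta=\gamma=0$, although $F$ is nonconstant.

Hence $j=2$, $\beta=0$, $\alpha\ge2|\gamma|$ and $\alpha>0$. Take $v$ with $1\succ_v2$ and $K(v)\in\{2,3\}$. Then $F(v)>F(\id)$ and $\ell(sv)>\ell(v)$, so admissibility gives $F(sv)>F(v)$. Using both values of $K(v)$, we get $\alpha>2|\gamma|$. Thus $F$ is a strictly increasing function of $K$. An admissible function is injective where it exceeds its minimum, so $\ell$ is a strictly increasing function of $K$ as well.
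\end{proof}

The function need not be linear: $\dswap^{1/p}$ and the $\ell_p$-norm rationalize Kemeny's rule for every finite $p\ge1$.

\paragraph{Strong unanimity: the rule.}
By Theorem~\ref{thm:distance}, $\Phi_r$ depends only on how many voters are at each swap distance from $r$. We now show that, in the profiles we need, the sum of these distances decides the outcome.

Put $D=\binom m2$ and $K_r(v)=\dswap(v,r)$. For $\xi\in\reals^L$, let $H_r(\xi)$ be its \emph{histogram}, whose $i$th entry is $\sum_{v:K_r(v)=i}\xi(v)$ for $0\le i\le D$. For histograms with sum zero, write $h\preceq h'$ if
\[
\sum_{i\le t}h_i\ge\sum_{i\le t}h'_i\qquad\text{for all }0\le t<D,
\]
and $h\prec h'$ if all these inequalities are strict. For fixed $T$ and balanced integer $\xi$ we have
\[
\Phi_r(T\one+\xi)=\Psi(H_r(\xi)).
\]
Here $\Psi(h)$ is the norm of a vector of distances with histogram $H_{\id}(T\one)+h$, so $\Psi$ does not depend on $r$ and is nondecreasing with respect to $\preceq$. It does depend on $T$. We always choose $T$ last, large enough for the finitely many vectors and histograms involved.

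Let $W\subseteq\reals^L$ be the space of balanced vectors that have zero margins and are orthogonal to $\sgn$. Let $Y$ be the space of histograms orthogonal to the three sequences $1$, $i$ and $(-1)^i$. The space $W$ is invariant under renaming, and $H_r(W)\subseteq Y$. From now on $s=(1\;2)$.

\begin{proposition}\label{prop:contract}
We have $H_r(W)=Y$ for every $r$, and $(H_{\id},H_s)$ maps $W$ onto $Y\times Y$. For $h\in Y$, let $\xi(h)$ be the vector of least Euclidean length in $W$ with $H_{\id}(\xi(h))=h$, and let $\|h\|$ be this length. There is $\gamma<1$ such that $\|H_r(\xi(h))\|\le\gamma\|h\|$ for all $h\in Y$ and all $r$ with top candidate $2$.
\end{proposition}
\begin{proof}
Let $r$ have top $2$. We claim that, for arbitrary real sequences $f$ and $g$,
\begin{equation}\label{eq:indep}
f\circ K_{\id}-g\circ K_r\perp W\quad\Longrightarrow\quad f\perp Y.
\end{equation}
Consider six rankings in which $1,2,3$ form a consecutive block, and which differ only inside the block. They split into three pairs according to the middle candidate of the block. The sum of one pair minus the sum of another lies in $W$. Take the pair with middle $2$, and the pair whose middle is neither $2$ nor the middle one of $1,2,3$ in $r$. Inside the block, both pairs have distances $1$ and $2$ from $r$. Their distances from $\id$ are $0,3$ and $1,2$, respectively. Hence
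\[
f(k)+f(k+3)=f(k+1)+f(k+2),
\]
where $k$ counts the inversions that are not inside the block. We can realize $k=3i+i'$ for all $0\le i\le m-3$ and $0\le i'\le\binom{m-3}2$. As $m\ge6$, this gives every $k$ from $0$ to $D-3$. The solutions of the recurrence are spanned by $1$, $k$ and $(-1)^k$, which proves~\eqref{eq:indep}.

Taking $g=0$ gives $H_{\id}(W)=Y$, and renaming gives the same for every ranking. If a functional $(f,-g)$ vanishes on the image of $(H_{\id},H_s)$, then $f\perp Y$ by~\eqref{eq:indep}, and hence $g\perp H_s(W)=Y$. So this image is $Y\times Y$.

The vector $\xi(h)$ is linear in $h$, and is the orthogonal projection onto $W$ of some function $f\circ K_{\id}$. By renaming, the norm on $Y$ can equally be defined using $H_r$, so $\|H_r(\xi(h))\|\le\|h\|$. Equality means that $\xi(h)$ is also the projection of some $g\circ K_r$. Then~\eqref{eq:indep} gives $f\perp Y$, so $\xi(h)=0$. The existence of $\gamma$ follows by compactness.
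\end{proof}

We also need a reference direction in which $\id$ and $s$ are optimal for every norm.

\begin{proposition}\label{prop:zeta}
Let $\zeta(v)=D-K_{\id}(v)-K_s(v)$ and $h^*=H_{\id}(\zeta)$. The vector $\zeta$ is balanced and orthogonal to $\sgn$. We have $H_s(\zeta)=h^*\prec0$, and $h^*\prec H_r(\zeta)$ for all $r\notin\{\id,s\}$. Finally, $M_\zeta(1,2)=0$ and $M_\zeta(2,x)>0$ for all $x>2$.
\end{proposition}
\begin{proof}
The mean of $K_r$ is $D/2$, so $\zeta$ is balanced. Since $\zeta(sv)=\zeta(v)$, we have $\zeta\perp\sgn$, $H_s(\zeta)=h^*$ and $M_\zeta(1,2)=0$.

Fix $0\le t<D$. For $i<j$, let $p_{ij}(t)$ be the margin of $i$ over $j$ in the ball $\{v:K_{\id}(v)\le t\}$. Exchanging an inverted pair reduces $K_{\id}$, so $p_{ij}(t)\ge0$. Exchanging $i$ and $i+1$ changes $K_{\id}$ by exactly one, so $p_{i,i+1}(t)$ counts the rankings at distance exactly $t$ with $i$ above $i+1$. It follows that $p_{i,i+1}(t)+p_{i,i+1}(t-1)$ is the number of all rankings at distance $t$, where $p_{i,i+1}(-1)=0$. So $p_{i,i+1}(t)$ does not depend on $i$. It is positive, as a shortest path of swaps from $\id$ to $(m,\dots,3,1,2)$ shows.

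Now $\zeta(v)$ is the sum of $[x\succ_v y]-[y\succ_v x]$ over all pairs $x<y$ other than $(1,2)$. Its sum over the ball of radius $t$ around $r$ is therefore $\sum_{i<j}\varepsilon_{ij}p_{ij}(t)$. Here $\varepsilon_{ij}=0$ if $\{r(i),r(j)\}=\{1,2\}$, and $\varepsilon_{ij}$ is the sign of $r(j)-r(i)$ otherwise. For $r=\id$ this equals $\sum_{i<j}p_{ij}(t)-p_{12}(t)$. Every $r\notin\{\id,s\}$ has some $\varepsilon_{i,i+1}=-1$, so its sum is at most $\sum_{i<j}p_{ij}(t)-2p_{12}(t)$. Thus $h^*\prec H_r(\zeta)$. Since $\sum_rH_r(\zeta)=0$, we also get $h^*\prec0$.

Up to a constant, $\zeta$ is the sum of the indicators of all these balls around $\id$ and $s$. Hence $M_\zeta(2,x)=\sum_t(p_{2x}(t)+p_{1x}(t))$, and the term with $t=0$ is positive.
\end{proof}

To cover Young's rule too, say that $\R$ \emph{has limit} $\R^*$ if, for every balanced integer vector $\xi$, we have $\R(T\one+\xi)=\R^*(T\one+\xi)$ for all sufficiently large $T$. Every rule has itself as a limit.

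\begin{theorem}\label{thm:S}
If a Condorcet-consistent $\calS$-votewise rule $\R$ has a homogeneous margin-based limit $\R^*$, then $\R^*$ is Kemeny's rule.
\end{theorem}
\begin{proof}
We first prove two inequalities for $\Psi$. For an integer $j\ge1$, take $T\one+(j+1)\zeta$ and replace one vote $\id$ by $s$. Then $2$ is the Condorcet winner, so $\id$ is not optimal. The replacement changes each partial sum of a histogram by at most $1$, and the partial sums of $h^*$ with $t<D$ are positive integers. So, after subtracting $T\one$, the histogram of $\id$ is $\preceq jh^*$, and that of every ranking is $\succeq(j+2)h^*$. Hence
\begin{equation}\label{eq:strict}
\Psi(jh^*)>\Psi((j+2)h^*).
\end{equation}

Let $W_{\ints}=W\cap\ints^L$. By Proposition~\ref{prop:contract}, there is an integer $q\ge1$ such that every $h$ in the lattice $\Gamma=H_{\id}(qW_{\ints})$ equals $H_{\id}(\xi)$ for some $\xi\in W_{\ints}$ with $H_s(\xi)=0$. This lattice spans $Y$, and by renaming it equals $H_r(qW_{\ints})$ for every $r$. We claim that there is $j_0\ge1$ such that, for all $j\ge j_0$ and $h\in\Gamma$, and all sufficiently large $T$,
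\begin{equation}\label{eq:min}
\Psi(jh^*+h)\ge\Psi(jh^*).
\end{equation}

The ranking $s$ is optimal in $T\one+j\zeta$, so candidate $2$ wins there. Since $\R^*$ is margin-based, $2$ also wins in $T\one+j\zeta+\xi$, for any given $\xi\in W_{\ints}$ and large $T$. So some $r$ with top $2$ satisfies
\begin{equation}\label{eq:step}
\Psi(jh^*+H_{\id}(\xi))\ge\Psi(jH_r(\zeta)+H_r(\xi))\ge\Psi(jh^*+H_r(\xi)).
\end{equation}
For each $h\in\Gamma$, the solutions of $H_{\id}(\xi)=h$ in $qW_{\ints}$ form a coset of a lattice that spans the kernel of $H_{\id}$ in $W$. So we can fix one within distance $\beta$ of $\xi(h)$, where $\beta$ does not depend on $h$. By~\eqref{eq:step} and Proposition~\ref{prop:contract}, we can then replace $h$ by some $h'\in\Gamma$ with $\|h'\|\le\gamma\|h\|+\beta$, without increasing $\Psi(jh^*+h)$. Repeating this leads to the finite set
\[
\Gamma_0=\{h\in\Gamma:\|h\|\le1+\beta/(1-\gamma)\}.
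\]
All histograms met on the way lie in a finite set that does not depend on $T$.

For each $h\in\Gamma_0$, fix $\xi\in W_{\ints}$ with $H_{\id}(\xi)=h$ and $H_s(\xi)=0$. By Proposition~\ref{prop:zeta}, there is $j_0$ such that $jH_r(\zeta)+H_r(\xi)\succeq jh^*$ for all $j\ge j_0$, all these $\xi$, and all $r$ with top $2$. The first inequality in~\eqref{eq:step} now proves~\eqref{eq:min}.

Let $P$ be any profile. If $M_P=0$, then $\R^*(P)=\R(T\one)=C$ by neutrality, as under Kemeny's rule. Otherwise fix a Kemeny ranking $r_0$ of $P$. The vectors $\one$ and $\sgn$ have zero margins. Subtracting multiples of them from $P$ gives a rational balanced vector $\xi\perp\sgn$ with $M_\xi=M_P$. For each $r$ we can write
\[
H_r(\xi)=\lambda_rh^*+y_r,\qquad y_r\in Y,
\]
with $\lambda_r$ and $y_r$ rational. We have $\sum_i i\,h^*_i<0$ and $\sum_i i\,H_r(\xi)_i=-\frac12\sum_{x\succ_r y}M_P(x,y)$. So the Kemeny rankings are exactly those that maximize $\lambda_r$. The maximum $\lambda$ is positive, because the $\lambda_r$ have mean zero and are not all equal. Adding a rational vector from $W$ to $\xi$ changes neither its margins nor the $\lambda_r$, and lets us assume that $y_{r_0}=0$.

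Choose a rational $\lambda'\in(0,\lambda)$ with $\lambda'\ge\lambda_r$ for all non-Kemeny rankings $r$. Choose an integer $k\ge1$ such that $k\xi$ is integral, all $ky_r$ lie in $\Gamma$, and $k\lambda'$ and $k\lambda$ are even integers that are at least $j_0$. Let $Q=T\one+k\xi$, with $T$ large. Then $\Phi_{r_0}(Q)=\Psi(k\lambda h^*)$. By~\eqref{eq:min}, no other Kemeny ranking has a smaller value. For every non-Kemeny ranking $r$, monotonicity, \eqref{eq:min} and~\eqref{eq:strict} give
\[
\Phi_r(Q)\ge\Psi(k\lambda'h^*+ky_r)\ge\Psi(k\lambda'h^*)>\Psi(k\lambda h^*).
\]
So $\R(Q)$ contains the top of $r_0$, and contains only Kemeny winners of $P$. Since $M_Q=kM_P$, we have $\R(Q)=\R^*(Q)=\R^*(P)$. As $r_0$ was an arbitrary Kemeny ranking, the theorem follows.
\end{proof}

Proposition~\ref{prop:UM}, Theorems~\ref{thm:C} and~\ref{thm:S}, and the two examples after Definition~\ref{def:dr} give the classification.

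\begin{theorem}\label{thm:main}
Let $m\ge6$. A homogeneous, margin-based, Condorcet-consistent rule is $\calK$-votewise for some $\calK\in\{\calS,\calU,\calM,\calT,\calC\}$ if and only if it is Kemeny's rule or the bare Condorcet rule.
\end{theorem}

We can now answer the question with which we started.

\begin{theorem}\label{thm:named}
Let $m\ge6$ and $\calK\in\{\calS,\calU,\calM,\calT,\calC\}$. Neither Young's rule nor Maximin is $\calK$-votewise.
\end{theorem}
\begin{proof}
Take a profile with margins
\[
M(a,y)=M(b,x)=11,\quad M(y,b)=9,\quad M(x,a)=7,\quad M(b,a)=5,\quad M(x,y)=3,
\]
in which these four candidates beat all others by $11$. Maximin elects only $a$. Among the four, the ranking $b\succ x\succ a\succ y$ overrules margins of total size $9$. A ranking with any other top overrules at least $11$, so Kemeny's rule elects only $b$. Thus Maximin is neither of the two rules in Theorem~\ref{thm:main}.

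For Young's rule, Proposition~\ref{prop:UM} and Theorem~\ref{thm:C} leave only $\calK=\calS$. In $T\one+\xi$ with $T$ large, many voters rank any given $c$ last. Deleting them shows that the deletion score of $c$ equals its obvious lower bound, $\max\{0,\,1+\max_{x\ne c}M_\xi(x,c)\}$. So Young's rule has limit Maximin. Since Maximin is not Kemeny's rule, Theorem~\ref{thm:S} shows that Young's rule is not $\calS$-votewise.
\end{proof}

In the profile just used, Ranked Pairs and Schulze's rule (both defined by margins) elect $a$, and Copeland's rule elects $b$ and $x$. So Theorem~\ref{thm:main} excludes these rules as well.

\section{Conclusions and Future Research}\label{sec:concl}

For six or more candidates, the five standard consensus classes and the distances of Definition~\ref{def:votewise}, we have determined which homogeneous margin-based Condorcet-consistent rules are rationalizable. Kemeny's rule is the only one that ever distinguishes between candidates when there is no Condorcet winner. Young's rule, which is not margin-based, has no such rationalization either.

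Some lower bound on the number of candidates is necessary in Theorem~\ref{thm:named}, since for three candidates Maximin coincides with Kemeny's rule (see Brandt et al., 2024). Our proofs do not cover four or five candidates. They also leave open what can be achieved with non-neutral distances or with other consensus classes.

Homogeneity is used only at the end of the proof of Theorem~\ref{thm:S}, and it would be interesting to remove it. More broadly, Theorem~\ref{thm:distance} restricts the distance for all Condorcet-consistent $\calS$-votewise rules, and one may ask how far such a rule can be from Kemeny's rule when it is not margin-based.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Aveni, A., Crippa, L., \& Principi, G. (2024). On the weighted top-difference distance: Axioms, aggregation, and approximation. arXiv:2403.15198.
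\item Brandt, F., Dong, C., \& Peters, D. (2024). Condorcet-consistent choice among three candidates. arXiv:2411.19857.
\item Campbell, D., \& Nitzan, S. (1986). Social compromise and social metrics. \emph{Social Choice and Welfare, 3}, 1--16.
\item Can, B., \& Storcken, T. (2018). A re-characterization of the Kemeny distance. \emph{Journal of Mathematical Economics, 79}, 112--116.
\item Conitzer, V., \& Sandholm, T. (2005). Common voting rules as maximum likelihood estimators. In \emph{Proceedings of UAI-05}.
\item Daugherty, Z., Eustis, A., Minton, G., \& Orrison, M. (2009). Voting, the symmetric group, and representation theory. \emph{American Mathematical Monthly, 116}, 667--687.
\item Diaconis, P. (1988). \emph{Group representations in probability and statistics}. Institute of Mathematical Statistics.
\item Elkind, E., Faliszewski, P., \& Slinko, A. (2012). Rationalizations of Condorcet-consistent rules via distances of Hamming type. \emph{Social Choice and Welfare, 39}, 891--905. arXiv:1009.0300.
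\item Elkind, E., Faliszewski, P., \& Slinko, A. (2015). Distance rationalization of voting rules. \emph{Social Choice and Welfare, 45}, 345--377.
\item Elkind, E., \& Slinko, A. (2016). Rationalizations of voting rules. In \emph{Handbook of computational social choice} (Chapter 8). Cambridge University Press.
\item Graham, R., Rothschild, B., \& Spencer, J. (1990). \emph{Ramsey theory} (2nd ed.). Wiley.
\item Hadjibeyli, B., \& Wilson, M. (2016a). Distance rationalization of social rules. arXiv:1610.01902.
\item Hadjibeyli, B., \& Wilson, M. (2016b). Distance rationalization of anonymous and homogeneous voting rules. arXiv:1610.01900.
\item Kemeny, J. (1959). Mathematics without numbers. \emph{Daedalus, 88}, 577--591.
\item Lerer, E., \& Nitzan, S. (1985). Some general results on the metric rationalization for social decision rules. \emph{Journal of Economic Theory, 37}, 191--201.
\item Marshall, A., Olkin, I., \& Arnold, B. (2011). \emph{Inequalities: Theory of majorization and its applications} (2nd ed.). Springer.
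\item McGarvey, D. (1953). A theorem on the construction of voting paradoxes. \emph{Econometrica, 21}, 608--610.
\item Meskanen, T., \& Nurmi, H. (2008). Closeness counts in social choice. In \emph{Power, freedom, and voting}. Springer.
\item Nitzan, S. (1981). Some measures of closeness to unanimity and their implications. \emph{Theory and Decision, 13}, 129--138.
\item Schrijver, A. (1986). \emph{Theory of linear and integer programming}. Wiley.
\item Young, H. P. (1977). Extending Condorcet's rule. \emph{Journal of Economic Theory, 16}, 335--353.
\item Young, H. P., \& Levenglick, A. (1978). A consistent extension of Condorcet's election principle. \emph{SIAM Journal on Applied Mathematics, 35}, 285--300.
\item Zwicker, W. (1991). The voters' paradox, spin, and the Borda count. \emph{Mathematical Social Sciences, 22}, 187--227.
\end{list}

\appendix
\section{Combinatorial and Algebraic Preliminaries}

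\paragraph{Gallai's theorem} (Graham, Rothschild \& Spencer, 1990). Let $F$ be a nonempty finite subset of a lattice, called the pattern, and let $q\ge1$. There is a finite list of pairs $(\xi,k)$, with $\xi$ in the lattice and $k$ a positive integer, with the following property. In every $q$-coloring of the union of the sets $\xi+kF$, one of these sets is monochromatic.

\paragraph{Weak majorization} (Marshall, Olkin \& Arnold, 2011). Let $x,y\in\reals^n_{\ge0}$ satisfy $\sum_if(x_i)\le\sum_if(y_i)$ for all convex nondecreasing $f$. Then $x$ is coordinatewise at most some convex combination of permutations of $y$. Hence $N(x)\le N(y)$ for every symmetric monotone norm $N$.

\paragraph{Theorems of the alternative} (Schrijver, 1986). By Farkas' lemma, if $\omega$ lies outside a finitely generated cone, then some $\delta$ has positive inner product with $\omega$ and nonpositive inner product with the whole cone. By Gordan's theorem, finitely many linear functionals are simultaneously negative at some point, unless a nontrivial nonnegative combination of them is zero. For rational data, the vectors in both statements can be chosen integral.

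\paragraph{Representations} (Diaconis, 1988). The irreducible representations $\rho$ of the symmetric group can be realized by real orthogonal matrices. Only the trivial representation and $\sgn$ have dimension one. Every real function on the group has a unique expansion
\[
F(v)=\sum_\rho\operatorname{tr}\bigl(\widehat F(\rho)^\top\rho(v)\bigr).
\]
The function $v\mapsto F(rv)$ has coefficients $\rho(r)^{-1}\widehat F(\rho)$, and $v\mapsto F(v^{-1})$ has coefficients $\widehat F(\rho)^\top$.

The skew-symmetric $m\times m$ matrices form the orthogonal sum of two nonisomorphic irreducible representations. The first, $\Lambda_1$, consists of the matrices $(y_i-y_j)$, and we identify it with the vectors $y$ of sum zero. The second, $\Lambda_2$, consists of the matrices with zero row sums. We identify such a matrix with the alternating function $y(i,j,k)=y_{ij}+y_{jk}+y_{ki}$, which determines it.

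For these two representations, let $\kappa_\rho$ be the component of the margin matrix of the single vote $\id$. For all others put $\kappa_\rho=0$. A function is pairwise exactly when, for every nontrivial $\rho$, its coefficient has the form $u\kappa_\rho^\top$, i.e., vanishes on $\kappa_\rho^\perp$. In $\Lambda_1$, the vector $\kappa_\rho$ is a nonzero multiple of $(m+1-2i)_{i\le m}$. In $\Lambda_2$, it is the cyclic orientation of triples, with $\kappa_\rho(i,j,k)=1$ for $i<j<k$. In both cases a transposition changes some entries of $\kappa_\rho$ and leaves some nonzero entries unchanged, so $\kappa_\rho$ is not one of its eigenvectors.

\end{document}
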